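# Diagonal-Free $\ell_p$-Statistics: Gaussian Approximation and Bootstrap for Every Exponent and Every Correlation Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed finite $p$, the $\ell_p$-norm of a normalized sum of $n$ random vectors in $\mathbb R^d$ need not behave like its Gaussian counterpart once $d\gg n$. We construct an explicit correction of the studentized $\ell_p$-statistic that is affine in each observation, apart from a small pilot sample and a final $p$th root. Its null law is that of the $\ell_p$-norm of a Gaussian vector, up to an error $O(n^{-\kappa})$ for an absolute constant $\kappa>0$. This holds uniformly over all $p\in[1,\infty]$, all correlation matrices and all $d\le\exp(n^\kappa)$. A sign-flip bootstrap estimates this law at the same rate without estimating any correlation. Up to the same error in level and power, the resulting test is at least as powerful, against every alternative, as the $\ell_p$-test for Gaussian data with known covariance. The results extend to tests that combine a growing number of exponents.

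**Keywords:** Bootstrap; high-dimensional inference; invariance principle; anti-concentration; U-statistics; oracle power.

## 1 Introduction

Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. with mean $\mu$, variances $\sigma_j^2>0$ and correlation matrix $R$. Giessing and Fan (2020) proposed to base inference about $\mu$ on the $\ell_p$-statistics
$$T_{n,p}=\|S_n\|_p,\qquad S_n=n^{-1/2}\sum_{i=1}^nX_i,\qquad p\in[1,\infty].$$
Small exponents respond to dense signals and large exponents to sparse ones. For Gaussian data with known covariance, the standardized statistic is distributed as
$$\|Z+\nu\|_p,\qquad Z\sim\mathcal N(0,R),\qquad \nu_j=\sqrt n\,\mu_j/\sigma_j,$$
and can be calibrated exactly. We call the resulting test the *Gaussian oracle*. This paper asks whether its size and power can be reproduced for every $p$ when the data are not Gaussian, $R$ is unknown and arbitrary, and $d$ is exponentially large.

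For $p=\infty$ the answer comes from the theory initiated by Chernozhukov et al. (2013); see Chernozhukov et al. (2026) for sharp rates. For finite $p$, results about the norm itself are much more restrictive. With $p$ fixed, the bounds of Giessing and Fan (2020) need the rank to be at most a power of $n$, and their refined bootstrap results use sparse or banded covariances. When $R=I_d$, the conditions of Giessing and Fan (2023) require $d=o(n^{1/3})$. Kock and Preinerstorfer (2024) combine many exponents after whitening, with primitive conditions that require $d=o(n^{2/5})$. Even for $p=2$, Gaussian approximation in general needs the effective dimension to be $o(n)$ (Fang and Koike, 2024; Naumov et al., 2026).

A second line of work deletes the terms in which an observation appears more than once. Chen and Qin (2010) did this for $p=2$, and Wang and Xu (2022) obtained correct size and oracle local power for that statistic under arbitrary covariance. He et al. (2021) and Zhang et al. (2023) studied U-statistics that estimate $\sum_j\mu_j^k$ for fixed integers $k$, under weak dependence. The closest result to ours is by Shu and Zhu (2027). They bootstrap these U-statistics jointly with the maximum, under arbitrary covariance and in exponential dimension, for orders $k=O(\log n/\log\log n)$, and they give sufficient conditions for consistency. Their results do not cover $\ell_1$, non-integer exponents, or exponents of order $\log d$ when $d\ge n$. They also do not compare power with that of the Gaussian $\ell_p$-test.

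Our methodological contribution is a diagonal-free version of $|x|^p$ for every real $p\ge1$. Our theoretical contribution is that it answers the question above. The corrected statistic behaves like $\|Z+\nu\|_p$ (Theorem 1), its null law can be bootstrapped (Theorem 2), and the test attains the power of the oracle (Theorem 3). All three statements are uniform in $p$ and $R$. In particular, one test is valid under every correlation matrix and attains the optimal sparse detection boundary when the coordinates are uncorrelated (Corollary 1).

The invariance principle for multilinear polynomials (Mossel et al., 2010), combined with the inequality of Carbery and Wright (2001), gives errors of the form $n^{-c/k}$ in degree $k$. Our polynomials have degree up to $n$, so a different argument is needed. We run Lindeberg's method on the ratio of the statistic to a random local scale. The idea of measuring a polynomial against its own derivatives is from Kane (2011). The main new tool is Theorem 5, which uses convexity to bound this scale by the spread of the lower tail of $\|Z\|_p^p$, with a loss that is only polynomial in $p$ and $\log d$.

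*Organization.* Section 2 defines the procedure, Section 3 states the approximation theorems, and Section 4 treats testing. Appendix A states the technical results and Appendix B contains the proofs.

*Notation.* The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|V\|_{L^s}=(\mathrm E|V|^s)^{1/s}$. Throughout, $g\sim\mathcal N(0,1)$, $m_p=\mathrm E|g|^p$ and $\ell=\log(dn)$. The heat semigroup is $P_sf(x)=\mathrm Ef(x+\sqrt s\,g)$, and $\partial=d/dx$.

## 2 Methodology

### 2.1 Why a correction is needed

Two examples with $\mu=0$ and identity covariance show what goes wrong for $T_{n,p}$.

First, let $X_i=\sqrt{V_i}\,G_i$, with $G_i\sim\mathcal N(0,I_d)$ and independent $V_i$ uniform on $\{1/2,3/2\}$. Fang and Koike (2024) use such a mixture for $p=2$. Here $S_n\overset d=\bar V^{1/2}Z$. The average $\bar V$ fluctuates on the scale $n^{-1/2}$, while for fixed $p$ the relative fluctuation of $\|Z\|_p$ is $O(d^{-1/2})$. If $d/n\to\infty$, then $T_{n,p}$ exceeds any fixed quantile of $\|Z\|_p$ with probability tending to $1/2$. The choice $p=4$, $d=\lceil n^{1.1}\rceil$ shows that Theorem 1(i) of Giessing and Fan (2020) cannot hold as stated. No result of that paper is used below.

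Second, let all entries be i.i.d. and bounded, with third moment $\mu_3\ne0$. Put $S_n^\varepsilon=n^{-1/2}\sum_i\varepsilon_iX_i$ for independent random signs $\varepsilon_i$. Given the signs, $\|S_n\|_6^6-\|S_n^\varepsilon\|_6^6$ has mean $10d\mu_3^2n^{-3}\{n^2-(\sum_i\varepsilon_i)^2\}$ and variance $O(d)$. If $d/n^2\to\infty$, the sign-flip test based on $T_{n,6}$ therefore rejects a true null with probability tending to one.

### 2.2 The diagonal-free $\ell_p$-statistic

For $y\in\mathbb R^N$ let $e_k(y)=\sum_{i_1<\dots<i_k}y_{i_1}\cdots y_{i_k}$, and define
$$\psi_p(y)=m_p\Big\{1+\sum_{1\le k\le N/2}p(p-2)\cdots(p-2k+2)\,e_{2k}(y)\Big\}.$$
For example, $\psi_2=1+2e_2$ and $\psi_1=m_1(1+e_2-e_4+3e_6-15e_8+\cdots)$. All the $e_k$ can be computed in $O(N^2)$ operations.

Let $f(x)=|x|^p$. Since $P_sf(0)=m_ps^{p/2}$, the heat equation gives
$$\psi_p(y)=\Big[\prod_{i=1}^N(1+y_i\partial)\,P_1f\Big](0).\tag{1}$$
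Consequently $\mathrm E\psi_p(y)=m_p$ *exactly* whenever the $y_i$ are independent and centered. On the other hand, $\psi_p(y)$ is close to $|\sum_iy_i|^p$ when the $y_i$ are small and $\sum_iy_i^2$ is slightly below one (Lemma 4). The product in (1) goes back to McLeish (1974). The underlying correspondence between the $e_k$ and Hermite polynomials is classical; see Dynkin and Mandelbaum (1983).

Put $\eta=n^{-1/14}$, $n_0=2\lfloor\eta^2n/4\rfloor$ and $n_1=n-n_0$. The last $n_0$ observations form a pilot sample, used only to compute
$$\hat\sigma_j^2=\frac1{n_0}\sum_{i=1}^{n_0/2}(X_{n_1+2i,j}-X_{n_1+2i-1,j})^2 .$$
For vectors $x_1,\dots,x_N\in\mathbb R^d$ set
$$U_p(x_1,\dots,x_N)=\sum_{j=1}^d\psi_p\bigg(\frac{(x_{1j},\dots,x_{Nj})}{\hat\sigma_j\sqrt{N(1+2\eta^2)}}\bigg),$$
with $U_p=0$ if a denominator vanishes or is undefined. The *diagonal-free $\ell_p$-statistic* is
$$\widehat T_p=U_p(X_1,\dots,X_{n_1})_+^{1/p}.$$

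### 2.3 The sign-flip bootstrap

As in Wang and Xu (2022), we resample pairwise differences. Let $X_i^\circ=(X_{2i}-X_{2i-1})/\sqrt2$ for $i\le n_2=\lfloor n_1/2\rfloor$. With independent random signs $\varepsilon_i$, shared by all exponents, define
$$T_p^*=U_p(\varepsilon_1X_1^\circ,\dots,\varepsilon_{n_2}X_{n_2}^\circ)_+^{1/p}.$$
This statistic does not depend on $\mu$.

These definitions are used for $p\le L:=n^{20\kappa}$, where $\kappa$ is the constant of Section 3. For $p\in(L,\infty]$ we set $\widehat T_p=\widehat T_L$ and $T_p^*=T_L^*$. In every statement below, the Gaussian target keeps the original exponent $p$.

## 3 Theoretical analysis

### 3.1 Assumptions

Let $\xi_{ij}=(X_{ij}-\mu_j)/\sigma_j$, and let $\mathcal P\subset[1,\infty]$ be a nonempty finite set of exponents. The law of the data, $d$ and $\mathcal P$ may all depend on $n$.

**Assumption 1 (Tails).** For all $j\le d$ and $b\in\mathbb R^d$,
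$$\mathrm E\exp(|\xi_{1j}|/K)\le2,\qquad \|b'\xi_1\|_{L^3}\le K\|b'\xi_1\|_{L^2}.$$

**Assumption 2 (Growth).** Each of $K$, $\log d$ and $\#\mathcal P$ is at most $n^\kappa$.

Here $\kappa>0$ is a sufficiently small absolute constant, fixed in Appendix A. Assumption 1 follows from the sub-Gaussian or the sub-exponential assumption of Giessing and Fan (2020). Nothing is assumed about $R$. The data may be skewed or discrete.

### 3.2 Gaussian approximation

The distribution function of $\|Z\|_p$ is continuous and strictly increasing on $[0,\infty)$. Let $c_p(u)$ be its $u$-quantile, with $c_p(u)=0$ for $u\le0$ and $c_p(u)=\infty$ for $u\ge1$. For $u=(u_p)_{p\in\mathcal P}$ put
$$\mathcal K(u)=\{x\in\mathbb R^d:\|x\|_p\le c_p(u_p)\text{ for all }p\in\mathcal P\}.$$
A scalar is identified with a constant vector.

**Theorem 1 (Gaussian approximation).** *Suppose Assumptions 1 and 2 hold.*

*(i) If $\mu=0$, then*
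$$\sup_{t\in[0,\infty]^{\mathcal P}}\Big|\mathrm P\big(\widehat T_p\le t_p\ \forall p\in\mathcal P\big)-\mathrm P\big(\|Z\|_p\le t_p\ \forall p\in\mathcal P\big)\Big|\lesssim n^{-\kappa}.$$

*(ii) If $\|\nu\|_\infty\le2\ell$, then for all $u$, with $\epsilon=Cn^{-\kappa}$,*
$$\mathrm P\big(Z+\nu\in\mathcal K(u-\epsilon)\big)-\epsilon\ \le\ \mathrm P\big(\widehat T_p\le c_p(u_p)\ \forall p\in\mathcal P\big)\ \le\ \mathrm P\big(Z+\nu\in\mathcal K(u+\epsilon)\big)+\epsilon.\tag{2}$$

**Remark 1.** Part (ii) is stated with a shift of the quantile because $\|Z+\nu\|_1$ can have an atom when $R$ is singular. An example is $|g+1|+|g-1|$.

For $R=I_d$ and fixed $p$, the relative fluctuation of $\|Z\|_p$ is of order $d^{-1/2}$, which may be exponentially small in $n^\kappa$. Part (i) locates $\widehat T_p$ on this scale, although each variance is estimated only to polynomial accuracy.

### 3.3 Bootstrap consistency

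**Theorem 2 (Consistency of the sign-flip bootstrap).** *Under Assumptions 1 and 2, for every $\mu\in\mathbb R^d$,*
$$\sup_{p\in[1,\infty]}\mathrm E\,\sup_{t\ge0}\big|\mathrm P(T_p^*\le t\mid X)-\mathrm P(\|Z\|_p\le t)\big|\lesssim n^{-\kappa}.$$

By Theorem 1(i), the bootstrap also estimates the null law of $\widehat T_p$ at this rate. Thus the law of $\|Z\|_p$ can be estimated for every $p$ without any structure on $R$.

## 4 Application: Testing high-dimensional mean vectors

### 4.1 Setup and test statistic

We test $H_0:\mu=0$ at level $\alpha\in(0,1)$. The exponents in $\mathcal P$ are combined through their smallest p-value, as in Xu et al. (2016).

For the oracle, let $u_\alpha\in(0,1)$ solve $\mathrm P(Z\in\mathcal K(u_\alpha))=1-\alpha$. Its power is
$$\pi_\alpha(\nu)=\mathrm P\big(Z+\nu\notin\mathcal K(u_\alpha)\big).$$
We set $\pi_\alpha=0$ for $\alpha\le0$ and $\pi_\alpha=1$ for $\alpha\ge1$.

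For the feasible test, define
$$c_p^*(u)=\inf\{t\ge0:\mathrm P(T_p^*\le t\mid X)\ge u\},$$
$$u^*=\inf\big\{u\in[0,1]:\mathrm P\big(T_p^*\le c_p^*(u)\ \forall p\in\mathcal P\mid X\big)\ge1-\alpha\big\}.$$
We reject if
$$\widehat T_p>c_p^*(u^*)\ \text{ for some }p\in\mathcal P,\qquad\text{or}\qquad\max_j\frac{|\sum_{i\le n_1}X_{ij}|}{\hat\sigma_j\sqrt{n_1}}>\ell.\tag{3}$$
The second condition is a screening step in the spirit of Fan et al. (2015). It handles very large means, for which $\psi_p$ need not resemble a $p$th power.

### 4.2 Asymptotic correctness and oracle power

**Theorem 3 (Size and power).** *Under Assumptions 1 and 2, for every $\alpha\in(0,1)$ and every $\mu\in\mathbb R^d$,*
$$\mathrm P_\mu(\text{reject})\ge\pi_{\alpha-n^{-\kappa}}(\nu)-Cn^{-\kappa}.$$
*If $\|\nu\|_\infty\le\ell/2$, then also*
$$\mathrm P_\mu(\text{reject})\le\pi_{\alpha+n^{-\kappa}}(\nu)+Cn^{-\kappa}.$$
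*In particular, $|\mathrm P_0(\text{reject})-\alpha|\lesssim n^{-\kappa}$.*

Applying the test to $X_i-\mu_0$ and inverting it gives confidence sets with coverage error $O(n^{-\kappa})$. The critical values need to be computed only once, since they do not depend on $\mu_0$.

### 4.3 The role of the exponent $p$

Theorem 3 transfers power calculations from the Gaussian model to the nonparametric one. As an illustration, recall the optimal detection boundary for sparse Gaussian means (Ingster, 1997; Donoho and Jin, 2004):
$$\varrho^*(\beta)=\begin{cases}\beta-1/2,&1/2<\beta<3/4,\\(1-\sqrt{1-\beta})^2,&3/4\le\beta<1.\end{cases}$$

**Corollary 1.** *Let $\mathcal P=\{1,2,\dots,\lceil\log d\rceil,\infty\}$, fix $\alpha$, and let $n,d\to\infty$ under Assumptions 1 and 2. The size of test (3) tends to $\alpha$ for every sequence of correlation matrices. Suppose that $R=I_d$ and that $\nu$ has $\lceil d^{1-\beta}\rceil$ nonzero entries, each of modulus at least $\sqrt{2\varrho\log d}$, for fixed $\beta\in(1/2,1)$ and $\varrho>\varrho^*(\beta)$. Then the power tends to one.*

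For $\beta<3/4$ the proof uses $p\approx(4\beta-2)\log d$. As soon as $d\ge n$, this exponent lies beyond the range $O(\log n/\log\log n)$.

## 5 Conclusion

Once repeated observations are removed from $|x|^p$, studentized $\ell_p$-tests can be calibrated in exponential dimension for all exponents and all correlation matrices, with the power of the Gaussian oracle.

We have not optimized $\kappa$, and the value produced by the proof is very small. For the maximum and for U-statistics of low order, the papers cited in Section 1 allow $\log d$ to be nearly $n^{1/3}$. Whether that range is attainable uniformly in $p$ remains open.

## Appendix A. Additional results and technical lemmas

*Conventions.* Recall that $L=n^{20\kappa}$ and $\eta=n^{-1/14}$, and put $\tau=L^{-3}$. In an expression $L^C$, the exponent does not depend on $\kappa$. We choose $\kappa$ so small that the finitely many inequalities of the form $L^C\eta\le1$ used below all hold. We may then assume that $n$ exceeds an absolute constant, since otherwise the theorems are trivial.

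The results of this appendix are stated for
$$1\le p\le L,\qquad \log(dn)\le L,\qquad \|\nu\|_\infty\le L.$$
The numbers $\vartheta$ and $\lambda_j>0$ are deterministic and satisfy
$$1-\eta^2\le\vartheta\le1,\qquad s_j:=\lambda_j^{-2}-1\in[\eta^2,3\eta^2].\tag{4}$$

### A.1 Abstract invariance principle

Write $f(x)=|x|^p$ and $F(x)=\sum_jf(x_j)$, and define the *lower deviation*
$$D(t)=\|(t-F(Z))_+\|_{L^2}.$$
This function is nondecreasing and 1-Lipschitz, and it vanishes exactly for $t\le0$.

**Theorem 4.** *Let $n/4\le N\le n$. Let $\xi_1,\dots,\xi_N$ be i.i.d. and centered, with covariance $R$, and let Assumption 1 hold with $K\le L$. Put $y_{ij}=\xi_{ij}/\sqrt N+\vartheta\nu_j/N$. For $b=1,\dots,k$, where $k\le L$, take $p_b\in[1,L]$ and nonempty $J_b\subset\{1,\dots,d\}$, and set*
$$F_b(x)=\sum_{j\in J_b}|x_j|^{p_b},\qquad\widehat F_b=\sum_{j\in J_b}\psi_{p_b}(\lambda_jy_{1j},\dots,\lambda_jy_{Nj}).$$
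*Let $D_b$ be the lower deviation of $F_b$. For $t_b\in\mathbb R$ put $t_b^\pm=t_b\pm D_b(t_b)/L$. Then*
$$\mathrm P\big(F_b(Z+\nu)\le t_b^-\ \forall b\big)-\frac{Ck}L\le\mathrm P\big(\widehat F_b\le t_b\ \forall b\big)\le\mathrm P\big(F_b(Z+\nu)\le t_b^+\ \forall b\big)+\frac{Ck}L.$$

### A.2 Anti-concentration inequalities

**Lemma 1.** *For $t\in\mathbb R$ and $0<\epsilon\le1/2$, we have $\mathrm P(|F(Z)-t|\le\epsilon D(t))\le3\epsilon$.*

Let $r=\operatorname{rank}R$, and choose unit vectors $a_j\in\mathbb R^r$ with $\langle a_j,a_l\rangle=R_{jl}$. For $z\in\mathbb R^r$ write $Z(z)=(\langle a_j,z\rangle)_j$. Then $Z=Z(G)$, where $G$ has the standard Gaussian law $\gamma$. Put
$$v_j=(a_j,\nu_j)\in\mathbb R^{r+1},\qquad w=\tau^p+f,\qquad H(x)=\Big|\sum_jw(x_j)\,v_j\otimes v_j\Big|.$$
The function $H$ is the local scale mentioned in the introduction.

For elements $c_j$ of a Euclidean space, $|\sum_jc_j\otimes v_j\otimes v_j|^2=\sum_{j,l}\langle c_j,c_l\rangle\langle v_j,v_l\rangle^2$. Hence
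$$|c_j|\le b_j\ \ \forall j\quad\Longrightarrow\quad\Big|\sum_jc_j\otimes v_j\otimes v_j\Big|\le\Big|\sum_jb_j\,v_j\otimes v_j\Big|,\tag{5}$$
and the same holds with $a_j$ in place of $v_j$. In particular, $H$ is even and convex. Since $|f'|\le(p/\tau)w\le L^4w$,
$$w(x+y)\le e^{L^4|y|}w(x),\qquad H(x+y)\le e^{L^4\|y\|_\infty}H(x).\tag{6}$$

**Theorem 5.** *For every $t\in\mathbb R$, with probability at least $1-C/L$ the vector $x=Z+\nu$ satisfies*
$$H(x)\le L^C\{D(t)+(F(x)-t)_+\}.$$

### A.3 Gaussian comparison inequalities

**Lemma 2.** *Let $o_1,\dots,o_d$ be odd $C^1$ functions with $|o_j'|\le w$. With probability at least $1-C/L$, the vector $x=Z+\nu$ satisfies*
$$\Big|\sum_jo_j(x_j)v_j\Big|+\Big|\sum_j\{x_jo_j(x_j)-o_j'(x_j)\}\Big|\le L^CH(x).$$

Define $f_j(x)=\mathrm Ef(\lambda_jx+(1-\lambda_j^2)^{1/2}g)$. By homogeneity, $f_j=\lambda_j^pP_{s_j}f$.

**Lemma 3.** *With probability at least $1-C/L$, the vectors $x=Z+\nu$ and $x'=Z+\vartheta\nu$ satisfy*
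$$\frac1\eta\Big|\sum_jf_j(x_j')-F(x)\Big|+\eta\Big|\sum_jf_j'(x_j')v_j\Big|+\Big|\sum_j\{\tau^p+f_j(x_j')\}v_j\otimes v_j\Big|\le L^CH(x).$$

The proofs of Lemmas 1–3 and Theorem 5 do not use that the $a_j$ span $\mathbb R^r$. These results therefore apply to each index set $J_b$.

### A.4 A smoothing inequality

**Lemma 4.** *Let $y_1,\dots,y_m$ be real numbers with $|y_i|\le\eta^4$ and $\sum_iy_i^2\le2$. Suppose that $s-\sum_iy_i^2\in[\eta^2/2,4\eta^2]$. Put $S=\sum_iy_i$ and $\phi=\prod_i(1+y_i\partial)P_sf$. Then, for all $x\in\mathbb R$ and $0\le k\le3$,*
$$|\phi^{(k)}(x)|\le C\eta^{-k}w(x+S),\qquad|\phi(x)-f(x+S)|\le CL^4\eta\,w(x+S).$$

### A.5 Quoted results

We use the following standard facts.

- **(G1)** The map $t\mapsto\Phi^{-1}(\mathrm P(F(Z)\le t))$ is concave for convex $F$ (Ehrhard, 1983).
- **(G2)** For symmetric convex $A$, $\mathrm P(Z+\nu\in A)\le\mathrm P(Z\in A)$ (Anderson, 1955).
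- **(G3)** Under a centered Gaussian law, a symmetric convex set and a symmetric slab are nonnegatively correlated (Šidák, 1967).
- **(G4)** If nonnegative functions satisfy $h_0((z+z')/2)^2\ge h_1(z)h_2(z')$ for all $z,z'$, then $(\int h_0)^2\ge\int h_1\int h_2$. This is the Prékopa–Leindler inequality; see Brascamp and Lieb (1976).
- **(G5)** A standard Gaussian law conditioned on a convex set satisfies $\operatorname{Var}h\le\mathrm E|\nabla h|^2$ (Brascamp and Lieb, 1976).
- **(G6)** For a Lipschitz vector field $V$, the divergence $\delta V=\langle V(G),G\rangle-\operatorname{div}V(G)$ satisfies $\mathrm E(\delta V)^2\le\mathrm E|V|^2+\mathrm E|\nabla V|^2$ (Nualart, 2006, Section 1.3).
- **(G7)** For a smooth map $V$ into a Euclidean space, $\|V(G)-\mathrm EV(G)\|_{L^3}\le C\|\nabla V(G)\|_{L^3}$ (Pisier, 1986).
- **(G8)** For all $\nu$, $t$ and $\epsilon>0$, $\mathrm P(t<\|Z+\nu\|_\infty\le t+\epsilon)\le C\epsilon\sqrt{\log(2d)}$. This is Nazarov's inequality; see Chernozhukov et al. (2017).

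## Appendix B. Proofs

We first record a concentration bound. If $K,\ell\le L$, then $\mathrm P(|\xi_{ij}|>5L^2)\le2(dn)^{-5}$. Truncation at this level and Hoeffding's inequality show that, for any fixed set $I$ of at most $n$ indices, with probability at least $1-Cn^{-2}$,
$$\max_{i\in I,\,j}|\xi_{ij}|\le5L^2,\qquad\max_j\Big|\sum_{i\in I}(\xi_{ij}^2-1)\Big|\le L^C\sqrt{\#I}.\tag{7}$$

### B.1 Proofs for Section 3

**Proof of Theorem 1.** Write $k=\#\mathcal P$. Apply (7) to the standardized pilot differences. With probability at least $1-Cn^{-2}$,
$$\max_j|\hat\sigma_j^2/\sigma_j^2-1|\le L^Cn_0^{-1/2}\le\eta^2/3.$$
Condition on such a pilot sample. Then $\lambda_j=\sigma_j/(\hat\sigma_j\sqrt{1+2\eta^2})$ and $\vartheta=\sqrt{n_1/n}$ satisfy (4), and $U_p(X_1,\dots,X_{n_1})$ has the form treated in Theorem 4.

If all exponents are at most $L$, Lemma 1 shows that replacing $t_b$ by $t_b^\pm$ changes each null marginal probability by at most $3/L$. Theorem 4 therefore gives (2) with $\epsilon=Ck/L$.

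Now let $p>L$. For $\|x\|_\infty\le4\ell$,
$$\|x\|_\infty\le\|x\|_p\le\|x\|_L\le\|x\|_\infty+C\ell^2/L.$$
Both $x=Z$ and $x=Z+\nu$ satisfy $\|x\|_\infty\le4\ell$ with probability at least $1-1/n$. By (G8), in both cases the events $\{\|x\|_p\le t\}$ and $\{\|x\|_L\le t\}$ differ by a set of probability at most $C\ell^3/L$, for every $t$. We may thus apply Theorem 4 and Lemma 1 with exponent $L$ and then replace $L$ by $p$ in all Gaussian probabilities.

This proves (2) with $\epsilon=Ck\ell^3/L$, and hence with
$$\epsilon=n^{-15\kappa}.\tag{8}$$
For $\nu=0$, shifting $u$ by $\epsilon$ changes $\mathrm P(Z\in\mathcal K(u))$ by at most $k\epsilon$. So part (i) holds, in fact with error $Cn^{-14\kappa}$. ∎

**Proof of Theorem 2.** Let $\Gamma^*$ be the conditional joint distribution function of $(T_p^*)_{p\in\mathcal P}$, and let $\Gamma$ be that of $(\|Z\|_p)_{p\in\mathcal P}$. Following Hoeffding (1952), take a second, independent sequence of signs $\varepsilon_i'$.

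The vectors $(\varepsilon_iX_i^\circ,\varepsilon_i'X_i^\circ)\in\mathbb R^{2d}$ are i.i.d., centered and independent of the pilot sample. They have correlation matrix $R\oplus R$ and satisfy Assumption 1 with constant $2K$. Repeat the preceding proof with $N=n_2$, $\nu=0$ and the two halves of $\{1,\dots,2d\}$ as index sets. This gives
$$\mathrm E\Gamma^*(t)=\Gamma(t)+O(n^{-14\kappa}),\qquad \mathrm E\Gamma^*(t)^2=\Gamma(t)^2+O(n^{-14\kappa}).$$
Hence
$$\sup_{t\in[0,\infty]^{\mathcal P}}\mathrm E|\Gamma^*(t)-\Gamma(t)|^2\lesssim n^{-14\kappa}.\tag{9}$$

Take $\mathcal P=\{p\}$ and $\delta=1/\lceil n^{3\kappa}\rceil$. By monotonicity, $\sup_t|\Gamma^*-\Gamma|$ is at most $\delta$ plus the sum of the errors at the points $c_p(i\delta)$, $0\le i\le1/\delta$. By (9), its expectation is $O(n^{-3\kappa})$. ∎

### B.2 Proofs for Section 4

**Proof of Theorem 3.** Keep $k$ and $\delta$ as above. For scalar $u$ put
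$$\Lambda(u)=\mathrm P(Z\in\mathcal K(u)),\qquad\Lambda^*(u)=\Gamma^*\big((c_p^*(u))_p\big).$$
Both functions are nondecreasing, and $\Lambda$ is $k$-Lipschitz.

Apply (9) to each marginal at the points $c_p(i\delta)$, and to the joint law at the points $(c_p(i\delta))_p$. By Chebyshev's inequality, all these errors are at most $\delta$ outside an event of probability $Ck\delta^{-3}n^{-14\kappa}\lesssim n^{-4\kappa}$. Off that event, monotonicity gives, for all $u\in[0,1]$,
$$c_p(u-3\delta)\le c_p^*(u)\le c_p(u+3\delta),\qquad|\Lambda^*(u)-\Lambda(u)|\le5k\delta.$$
Thus $u^*$ lies in the deterministic interval
$$[u_-,u_+]=\{u\in[0,1]:|\Lambda(u)-(1-\alpha)|\le5k\delta\}.$$

Suppose $\|\nu\|_\infty\le2\ell$. By (2) and (8), up to an error $O(n^{-4\kappa})$, the probability that the first condition in (3) fails lies between
$$\mathrm P\big(Z+\nu\in\mathcal K(u_--4\delta)\big)\quad\text{and}\quad\mathrm P\big(Z+\nu\in\mathcal K(u_++4\delta)\big).$$
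The null probabilities of these two sets are within $9k\delta<n^{-\kappa}$ of $1-\alpha$. This gives both bounds for the test without screening.

Finally, truncation and Bernstein's inequality give $\max_j|n_1^{-1/2}\sum_{i\le n_1}\xi_{ij}|\le\ell/4$ with probability at least $1-C/n$. On this event and the pilot event, screening rejects if $\|\nu\|_\infty>2\ell$ and does not reject if $\|\nu\|_\infty\le\ell/2$. In between, it can only increase the power. ∎

**Proof of Corollary 1.** By Theorem 3 it suffices to show $\pi_{\alpha/2}(\nu)\to1$. Bonferroni's inequality gives $u_{\alpha/2}\le1-\alpha/(2k)$, where $k=O(\log d)$. So the oracle rejects $x=Z+\nu$ whenever
$$\|x\|_\infty>\sqrt{2\log(4kd/\alpha)}\qquad\text{or}\qquad\|x\|_p^p>dm_p+\sqrt{2k/\alpha}\,\sqrt{dm_{2p}}$$
for a finite $p\in\mathcal P$.

If $\beta\ge3/4$, the maximum over the signal coordinates is at least $(\sqrt\varrho+\sqrt{1-\beta}-o_P(1))\sqrt{2\log d}$. This exceeds the first threshold.

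If $\beta<3/4$, let $\varrho_0=\beta-1/2$, $p=\lceil4\varrho_0\log d\rceil$ and $z=\sqrt{2p}$. Stirling's formula gives $\sqrt{dm_{2p}}\asymp z^pd^{1/2-2\varrho_0}$. Since there are at most $\sqrt d$ signal coordinates, the null coordinates contribute $dm_p+O_P(\sqrt{dm_{2p}})$. For some fixed $\epsilon>0$, each signal coordinate exceeds $z$ in modulus with probability at least
$$d^{-(2\sqrt{\varrho_0}-\sqrt\varrho)_+^2-o(1)}\ge d^{-\varrho_0+\epsilon}.$$
With probability tending to one, the signal coordinates therefore contribute at least $\frac12z^pd^{1/2-2\varrho_0+\epsilon}$. So the second threshold is exceeded. ∎

### B.3 Proof for Appendix A.1

**Proof of Theorem 4.** In Steps 1 and 2 we fix $b$ and suppress it. Sums over $j$ run over $J_b$.

**Step 1. Interpolation.** We can write $\xi_{ij}=\langle a_j,\zeta_i\rangle$, where $\zeta_i\in\mathbb R^r$ is centered and isotropic and $\|\langle z,\zeta_i\rangle\|_{L^3}\le K|z|$ for all $z$. With independent $G_i\sim\gamma$, put
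$$\mathbf y_i=(\zeta_i/\sqrt N,\vartheta/N),\qquad\mathbf z_i=(G_i/\sqrt N,\vartheta/N),\qquad z_{ij}=\langle v_j,\mathbf z_i\rangle.$$
Then $y_{ij}=\langle v_j,\mathbf y_i\rangle$, and $\mathbf y_i$ and $\mathbf z_i$ have the same first two moments. For $0\le i\le N$ define
$$\phi_{ij}(x)=\Big[\prod_{l\le i}(1+y_{lj}\partial)P_{i/N}f_j\Big]\Big(x+\sum_{l>i}z_{lj}\Big),$$
$$u^{(i)}=\Big(\sum_j\phi_{ij}(0)-t,\ \ \eta\sum_j\phi_{ij}'(0)v_j,\ \ \sum_j\{\tau^p+\phi_{ij}(0)\}v_j\otimes v_j\Big).$$
Since $(P_1f)(\lambda_jx)=P_1f_j(x)$, identity (1) shows that the first component of $u^{(N)}$ is $\widehat F-t$. At the other end, $\phi_{0j}=f_j(\cdot+Z_j+\vartheta\nu_j)$.

**Step 2. One replacement is small relative to the whole vector.** Fix $i\ge1$ and condition on all variables with index different from $i$. Suppose that (7) holds for $I=\{1,\dots,i-1\}$. Then $|y_{lj}|\le\eta^4$ for $l<i$, and $|\sum_{l<i}y_{lj}^2-(i-1)/N|\le\eta^2/2$. Put
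$$\phi_j(x)=\Big[\prod_{l<i}(1+y_{lj}\partial)P_{(i-1)/N}f_j\Big]\Big(x+\sum_{l>i}z_{lj}\Big),\qquad S_j=\sum_{l<i}y_{lj}+\sum_{l>i}z_{lj}.$$
Apply Lemma 4 with $s=(i-1)/N+s_j$. Since $\lambda_j^p\in[1/2,1]$,
$$|\phi_j^{(m)}(x)|\le C\eta^{-m}w(S_j+x)\quad(m\le3),\qquad\tau^p+\phi_j(x)\ge w(S_j+x)/4.\tag{10}$$

For $\mathbf x\in\mathbb R^{r+1}$, with $x_j=\langle v_j,\mathbf x\rangle$, let
$$\Psi(\mathbf x)=\Big(\sum_j\phi_j(x_j)-t,\ \ \eta\sum_j\phi_j'(x_j)v_j,\ \ \sum_j\{\tau^p+\phi_j(x_j)\}v_j\otimes v_j\Big).$$
Write $\mathbf z_i=\mathbf z^0+\mathbf e$ with $\mathbf e=(0,\vartheta/N)$, and set $\bar u=\mathrm E\Psi(\mathbf z^0)$ and $\mathcal L=\mathrm E\nabla\Psi(\mathbf z^0)$. We have $\phi_{ij}=(1+y_{ij}\partial)P_{1/N}\phi_j$ and $\phi_{i-1,j}=\phi_j(\cdot+z_{ij})$. Therefore
$$u^{(i)}=\bar u+\mathcal L\mathbf y_i,\qquad u^{(i-1)}=\Psi(\mathbf z_i)=:\bar u+\mathcal L\mathbf z_i+\mathcal R.$$

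By (5), (6) and (10), the third component of $\bar u$ has norm at least $cH(S)$. Hence $|\bar u|\ge cH(S)>0$. The first component of $\mathcal L$ equals $\eta^{-1}$ times the second component of $\bar u$. Its other two components have norm at most $L^C\eta^{-1}H(S)$, by (5) and (10). The same bounds control the Hessian, and we obtain
$$|\mathcal L|\le L^C\eta^{-1}|\bar u|,\qquad|\nabla^2\Psi(\mathbf x)|\le L^C\eta^{-2}|\bar u|\exp\big(L^4\max_j|x_j|\big).$$
Since $\mathrm Ee^{\|Z\|_\infty}\le4d$ and $L^C\le\sqrt N$, Jensen's inequality yields
$$\sup_{0\le s\le1}\|\nabla^2\Psi(\mathbf z^0+s\mathbf e)\|_{L^3}\le\mathcal H:=L^C\eta^{-2}|\bar u|.$$

The remainder $\mathcal R$ is the sum of
$$\Psi(\mathbf z^0)-\bar u-\mathcal L\mathbf z^0,\qquad(\nabla\Psi(\mathbf z^0)-\mathcal L)\mathbf e,\qquad\Psi(\mathbf z^0+\mathbf e)-\Psi(\mathbf z^0)-\nabla\Psi(\mathbf z^0)\mathbf e.$$
The first two terms are centered. By (G7), used twice for the first and once for the second, their $L^3$ norms are at most $C\mathcal H/N$. By Taylor's formula, the third has $L^3$ norm at most $\mathcal H/N^2$.

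Minkowski's inequality in $L^{3/2}$ gives $\|A\zeta_i\|_{L^3}\le K|A|$ for every linear map $A$. With $\beta=(\eta\sqrt N)^{-1}$, we conclude that
$$\|\mathcal L\mathbf y_i\|_{L^3}+\|\mathcal L\mathbf z_i\|_{L^3}\le L^C\beta|\bar u|,\qquad\|\mathcal R\|_{L^3}\le L^C\beta^2|\bar u|,\qquad|\mathrm E\mathcal R|\le L^C\beta^2|\bar u|/N.\tag{11}$$

**Step 3. Scale-invariant test functions.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $u=(u_1,u_2,u_3)$ let
$$\chi^+(u)=\chi\Big(\frac{u_1}{\eta|u|}\Big),\qquad\chi^-(u)=\chi\Big(1+\frac{u_1}{\eta|u|}\Big),\qquad\chi^\pm(0)=1.$$
Then $\chi^-\le\mathbf 1\{u_1\le0\}\le\chi^+$.

Restore the index $b$. Under the conditioning of Step 2, consider
$$(\Delta_1,\dots,\Delta_k)\mapsto\prod_b\chi^\pm(\bar u_b+|\bar u_b|\Delta_b).$$
By homogeneity, its derivatives of order $m\le3$ have operator norm at most $C(k/\eta)^m$ on $\{|\Delta|\le1/2\}$. Since the function is bounded by one, it differs from its second-order Taylor polynomial at zero by at most $L^C\eta^{-3}|\Delta|^3$ for *all* $\Delta$.

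The first two moments of $\mathbf y_i$ and $\mathbf z_i$ agree. By (11), replacing $u^{(i-1)}$ by $u^{(i)}$ therefore changes the conditional expectation by at most
$$L^C\big(\eta^{-1}\beta^2/N+\eta^{-2}\beta^3+\eta^{-3}\beta^3\big)\le L^C\eta^{-6}N^{-3/2}.$$
Add the failure probability of (7) and sum over $i$. As $\eta^{-6}n^{-1/2}=\eta$,
$$\Big|\mathrm E\prod_b\chi^\pm(u_b^{(N)})-\mathrm E\prod_b\chi^\pm(u_b^{(0)})\Big|\le L^C\eta+C/n\le1/L.\tag{12}$$

**Step 4. The Gaussian endpoint.** Fix $b$, and write $u=u_b^{(0)}$ and $x=Z+\nu$. By Lemma 3 and Theorem 5, with probability at least $1-C/L$,
$$|u_1-(F(x)-t)|+2\eta(|u_2|+|u_3|)\le L^C\eta H(x)\le\frac{D(t)+(F(x)-t)_+}{2L}.$$

On this event, $\chi^+(u)>0$ implies $u_1\le2\eta(|u_2|+|u_3|)$, and hence $F(x)\le t^+$. Likewise, $\chi^-(u)<1$ implies $u_1\ge-2\eta(|u_2|+|u_3|)$, and hence $F(x)\ge t-D(t)/(2L)$. Thus $F(x)\le t^-$ forces $\chi^-(u)=1$ if $D(t)>0$. If $D(t)=0$, the event $\{F(x)\le t^-\}$ is null. A union bound over $b$ and (12) complete the proof. ∎

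### B.4 Proofs for Appendix A.2

**Proof of Lemma 1.** The law of $F(Z)$ has no atoms, so we may assume $t>0$. Let $z=\Phi^{-1}(\mathrm P(F(Z)\le t))$. By (G1), there is $b>0$ with $\mathrm P(F(Z)\le t+s)\le\Phi(z+bs)$ for all real $s$. Using negative $s$, we get
$$D(t)\le\|(z-g)_+\|_{L^2}/b\le(1+z_+)/b.$$
Therefore
$$\mathrm P(t<F(Z)\le t+\epsilon D(t))\le\epsilon(1+z_+)\Phi'(z_+)\le\epsilon$$
for every $\epsilon>0$. For the left side, put $t'=t-\epsilon D(t)$. Then $D(t')\ge D(t)/2$, so $t\le t'+2\epsilon D(t')$, and the same bound applies at $t'$. ∎

The next two proofs use a dyadic decomposition. Let $H_*=|\sum_jv_j\otimes v_j|$. Outside an event of probability $e^{-L}$ we have $\|Z\|_\infty\le L$. Then $x=Z+\nu$ satisfies
$$\|x\|_\infty\le2L,\qquad\tau^pH_*\le H(x)\le(3L)^pH_*.\tag{13}$$
This range is covered by at most $L^2$ deterministic intervals $(h,2h]$.

**Proof of Theorem 5.** Write $x=Z+\nu$. It suffices to find $\Theta=L^C$ such that, for every $t$,
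$$\mathrm P\big(F(x)\le t,\ H(x)>\Theta D(t)\big)\le C\tau.\tag{14}$$
Indeed, apply (14) at $t+h/(2\Theta)$ for each of the dyadic values $h$. Suppose that $h<H(x)\le2h$ and that no exceptional event occurs. Either $F(x)>t+h/(2\Theta)$, in which case $H(x)\le4\Theta(F(x)-t)$. Or $H(x)\le\Theta D(t)+h/2$, in which case $H(x)\le2\Theta D(t)$. The total exceptional probability is at most $CL^2\tau=C/L$.

To prove (14), we may assume $t>0$. By (G2),
$$\|(t-F(x))_+\|_{L^2}\le D(t).\tag{15}$$
For $\beta_j\ge0$, applying Cauchy–Schwarz to the off-diagonal block gives
$$\Big|\sum_j\beta_jv_j\otimes v_j\Big|\le\Big|\sum_j\beta_ja_j\otimes a_j\Big|+\sum_j\beta_j\nu_j^2.\tag{16}$$
Let $J(y,y')=\frac12\{f(y)+f(y')\}-f((y+y')/2)\ge0$. The idea is that if $H$ is large on $\{F\le t\}$, then suitable midpoints of that set lie far below the level $t$, which makes $D(t)$ large.

**Step 1. A coupling.** Let $M=\sum_j\beta_ja_j\otimes a_j\ne0$, with $\beta_j\ge0$. Put $Q=M/|M|$ and $\omega_j=\langle a_j,Qa_j\rangle\in[0,1]$, so that $\sum_j\beta_j\omega_j=|M|$. Take independent $V\sim\mathcal N(0,I-Q)$ and $W^+,W^-\sim\mathcal N(0,Q)$, and set
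$$G^\pm=V+W^\pm,\qquad\bar G=(G^++G^-)/2,\qquad\Delta_j=\langle a_j,G^+-G^-\rangle.$$
This coupling has three properties.

(a) For every Borel set $E$, $\mathrm P(G^+,G^-\in E)\ge\gamma(E)^2$. This follows by conditioning on $V$ and applying Jensen's inequality.

(b) For every $h\ge0$, $\mathrm Eh(\bar G)\le2\|h(G)\|_{L^2}$. Indeed, the density of $\bar G\sim\mathcal N(0,I-Q/2)$ with respect to $\gamma$ has squared $L^2$ norm $\det(I-Q^2/4)^{-1/2}$. This is at most $(3/4)^{-1/2}$, because $|Q|=1$.

(c) The variable $\Delta_j\sim\mathcal N(0,2\omega_j)$ is independent of $\bar G$, and $\mathrm P(|\Delta_j|<\epsilon\sqrt{\omega_j})\le\epsilon$.

**Step 2. The case $p\ge2$: reduction to two terms.** We have
$$J(y,y')\ge\tfrac1{100}(|y|\vee|y'|)^{p-2}(y-y')^2.\tag{17}$$
To see this, use homogeneity and symmetry to take $y=1$ and $y'=1-2s$ with $s\in[0,1]$. Then $J\ge\frac12\int_0^{s/p}uf''(1-u)\,du\ge s^2/(8e)$.

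Let $b(y)=|y|^{p-2}\mathbf 1\{|y|>\tau\}$, and put
$$A(x)=\Big|\sum_jb(x_j)a_j\otimes a_j\Big|,\qquad B(x)=\sum_jb(x_j)\nu_j^2.$$
Since $\mathrm P(|x_j|\le\tau)\le\tau$, we have $\mathrm E|\sum_{|x_j|\le\tau}v_j\otimes v_j|^2\le\tau H_*^2$. So, with probability at least $1-4\tau$,
$$\Big|\sum_{|x_j|\le\tau}v_j\otimes v_j\Big|\le\frac{H_*}2\le\Big|\sum_{|x_j|>\tau}v_j\otimes v_j\Big|.$$
On this event and (13), inequalities (5) and (16) give
$$H(x)\le4\Big|\sum_{|x_j|>\tau}|x_j|^pv_j\otimes v_j\Big|\le16L^2\{A(x)+B(x)\}.\tag{18}$$

**Step 3. The case $p\ge2$: the term $A$.** Fix $h>0$ and let $\theta=\tau/(4L^2)$. With independent $G_0,G_1\sim\gamma$, write
$$x=x^0+\theta Z(G_1),\qquad x^0=\nu+\sqrt{1-\theta^2}\,Z(G_0).$$
Condition on $G_0$. Let $E$ be the set of values of $G_1$ for which $F(x)\le t$, $A(x)>h$ and $\|Z(G_1)\|_\infty\le L$. Let $q=\gamma(E)$, and suppose $q>0$.

Put $\beta_j=|x_j^0|^{p-2}\mathbf 1\{|x_j^0|>\tau/2\}$. On $E$ we have $\|x-x^0\|_\infty\le\tau/(4p)$, so
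$$b(x_j)\le2\beta_j\le4|x_j|^{p-2}.$$
In particular, the matrix $M$ of Step 1 satisfies $|M|\ge h/2$.

On the event $\Omega=\{G^+,G^-\in E\}$, inequality (17) gives
$$t-F(x^0+\theta Z(\bar G))\ge c\theta^2\sum_j\beta_j\Delta_j^2.$$
By (a), and by (c) with $\epsilon=q^2/2$, we have $\mathrm E[\mathbf 1_\Omega\Delta_j^2]\ge q^6\omega_j/8$. Property (b) now yields
$$c\theta^2q^6h\le\big(\mathrm E[(t-F(x))_+^2\mid G_0]\big)^{1/2},$$
which also holds if $q=0$. Integrate over $G_0$, and use Jensen's inequality and (15):
$$\mathrm P(F(x)\le t,\ A(x)>h)\le\{L^CD(t)/h\}^{1/6}+e^{-L}.\tag{19}$$

**Step 4. The case $p\ge2$: the term $B$.** Now let $E$ be the set of $z\in\mathbb R^r$ for which $x=Z(z)+\nu$ satisfies $F(x)\le t$, $A(x)\le h$ and $B(x)>L^2h$. Take $z,z'\in E$ with $|z+z'|\le L$, and let $x,x'$ be the corresponding points. Since $x+x'=2\nu+Z(z+z')$,
$$\Big(\sum_jb(x_j)(x_j+x_j')^2\Big)^{1/2}\ge2\sqrt{B(x)}-L\sqrt{A(x)}\ge L\sqrt h.$$
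Apply (17) to $x$ and $-x'$. It shows that $(z-z')/2$ belongs to $E'=\{y:F(Z(y))\le t-L^2h/100\}$.

Let $\varphi$ be the density of $\gamma$. For all $z,z'$,
$$\sqrt{\varphi(z)\varphi(-z')}=\varphi((z-z')/2)\,e^{-|z+z'|^2/8}.$$
As in Maurey (1991), we can therefore apply (G4), with $h_1=\mathbf 1_E\varphi$, $h_2=\mathbf 1_{-E}\varphi$ and $h_0=(\mathbf 1_{E'}+e^{-L^2/8})\varphi$. Together with Chebyshev's inequality, this gives
$$\gamma(E)\le\gamma(E')+e^{-L^2/8}\le\{100D(t)/(L^2h)\}^2+e^{-L^2/8}.\tag{20}$$
Take $h=L^CD(t)$ with $C$ large enough. Then (18)–(20) prove (14) for $p\ge2$.

**Step 5. The case $1\le p<2$: the correlation term.** We may assume $\mathrm P(F(x)\le t)\ge\tau$, since otherwise (14) is trivial. On (13), inequality (16) gives $H(x)\le9L^2(|R|+|\nu|^2)$, where $|R|=|\sum_ja_j\otimes a_j|$ is the Frobenius norm of $R$. It therefore suffices to show that $|R|+|\nu|^2\le L^CD(t)$.

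The function $\mathsf m=P_1f$ is even. Uniformly in $p\in[1,2]$, it satisfies $0\le\mathsf m''\le C$ on $\mathbb R$ and $\mathsf m''\ge c$ on $[-1,1]$. Hence
$$\mathsf m(s)-\mathsf m(0)\ge c\min(s^2,|s|),\qquad|\mathsf m'(s)|\le C|s|.\tag{21}$$
Put $\mathsf j(y,s)=J(y+s,y-s)$. This function is even in each variable. It is nondecreasing in $|s|$ by convexity. It is nonincreasing in $|y|$, because $f'$ is odd and is concave and subadditive on $(0,\infty)$.

Let $E=\{z:F(Z(z))\le t\}$. This set is symmetric and convex, and $q=\gamma(E)\ge\tau$ by (G2). Use Step 1 with all $\beta_j=1$, and set
$$\Omega=\{G^+,G^-\in E\},\qquad\bar x_j=\langle a_j,\bar G\rangle,\qquad\epsilon_j=q^2\sqrt{\omega_j}/4.$$
The event $\Omega$ is symmetric and convex in $(V,W^+,W^-)$. By (G3) and (a),
$$\mathrm E[\mathbf 1_\Omega\,\mathsf j(\bar x_j,\epsilon_j)]\ge q^2\,\mathrm E\,\mathsf j(\bar x_j,\epsilon_j).$$
Removing the event $\{|\Delta_j|<2\epsilon_j\}$ and using (c), we obtain
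$$\mathrm E[\mathbf 1_\Omega\,\mathsf j(\bar x_j,\Delta_j/2)]\ge\tfrac12q^2\,\mathrm E\,\mathsf j(\bar x_j,\epsilon_j)\ge cq^6\omega_j.$$
The last inequality uses (21) and $\operatorname{Var}\bar x_j\in[1/2,1]$. On $\Omega$ we have $t-F(\bar x)\ge\sum_j\mathsf j(\bar x_j,\Delta_j/2)$. Summing over $j$ and applying (b) gives
$$c\tau^6|R|\le D(t).\tag{22}$$

**Step 6. The case $1\le p<2$: the mean term.** By (21), $\mathrm EF(x)-\mathrm EF(Z)\ge c|\nu|^2/L$. In the Hermite expansion of $\operatorname{Cov}(f(x_j),f(x_l))$, the first term is $R_{jl}\mathsf m'(\nu_j)\mathsf m'(\nu_l)$, and the remaining terms sum to at most $L^CR_{jl}^2$. Hence
$$\operatorname{Var}F(x)\le L^C(|R||\nu|^2+|R|^2).$$
Since $\mathrm P(F(x)\le t)\ge\tau$, Chebyshev's inequality gives $t\ge\mathrm EF(x)-\{\operatorname{Var}F(x)/\tau\}^{1/2}$. Therefore
$$D(t)\ge t-\mathrm EF(Z)\ge c|\nu|^2/L-L^C(|R|^{1/2}|\nu|+|R|).$$
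With (22), this implies $|\nu|^2\le L^CD(t)$ and completes the proof. ∎

### B.5 Proofs for Appendix A.3

**Proof of Lemma 2.** For $(z,s)\in\mathbb R^{r+1}$, let $H(z,s)$ and $W(z,s)$ be the values of $H(x)$ and $\sum_jo_j(x_j)v_j$ at $x=Z(z)+s\nu$. The map $W$ is odd, and (5) gives $|\nabla W|\le H$. The set $\{H\le h\}$ is symmetric and convex, so $W$ has conditional mean zero on it. With $g$ independent of $G$, (G5) gives
$$\mathrm E\big[|W(G,g)|^2\mathbf 1\{H(G,g)\le h\}\big]\le h^2.$$

Suppose $H(z,1)\le h$ and $|s-1|\le L^{-5}$. By (6), $H(z,s)\le eh$ and $|W(z,s)-W(z,1)|\le eh$. Restricting $g$ to this interval, we obtain
$$\mathrm E\big[|W(G,1)|^2\mathbf 1\{H(G,1)\le h\}\big]\le CL^5h^2.\tag{23}$$

From now on fix $s=1$, and let $W_0=\sum_jo_j(x_j)a_j$ consist of the first $r$ coordinates of $W$. Then
$$\sum_j\{x_jo_j(x_j)-o_j'(x_j)\}=\delta W_0+\sum_j\nu_jo_j(x_j),$$
and the last sum is the last coordinate of $W$.

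Let $\chi=\min\{1,(2-H/h)_+\}$. By (6), $|\nabla\chi|\le2L^4\mathbf 1\{H\le2h\}$ almost everywhere. On $\{H<h\}$ we have $\delta W_0=\delta(\chi W_0)$. Thus (G6) and (23) give
$$\mathrm E\big[(\delta W_0)^2\mathbf 1\{H<h\}\big]\le L^Ch^2.\tag{24}$$
For each dyadic interval $(h,2h]$ covering (13), apply Chebyshev's inequality to (23) and (24) at level $3h$, with failure probability $\tau$. A union bound proves the lemma. ∎

**Proof of Lemma 3.** Let $O_sf(y)=\mathrm Ef(e^{-s}y+\sqrt{1-e^{-2s}}\,g)$ be the Ornstein–Uhlenbeck semigroup. Then $f_j=O_{t_j}f$ with $t_j=-\log\lambda_j\in[\eta^2/4,2\eta^2]$. For $0<s\le2\eta^2$, inequality (6) and Gaussian integration by parts give
$$0\le O_sf\le Cw,\qquad|(O_sf)''|\le CL^4s^{-1/2}w.$$

The function $o_j=\int_0^{t_j}(O_sf)'\,ds$ is odd and $C^1$, with $|o_j'|\le CL^4\eta w$. The generator identity for $O_s$ gives
$$f(y)-f_j(y)=yo_j(y)-o_j'(y).$$
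Also, $f_j'$ is odd and $|f_j''|\le CL^4\eta^{-1}w$. Two applications of Lemma 2 show that, with probability at least $1-C/L$,
$$\Big|\sum_jf_j(x_j)-F(x)\Big|\le L^C\eta H(x),\qquad\Big|\sum_jf_j'(x_j)v_j\Big|\le L^C\eta^{-1}H(x).$$

For $s\in[\vartheta,1]$, (6) gives $H(Z+s\nu)\le eH(x)$. By (5), the vector $W(s)=\sum_jf_j'(Z_j+s\nu_j)v_j$ satisfies $|W'(s)|\le L^C\eta^{-1}H(x)$ on this interval. Hence $|W(s)|\le L^C\eta^{-1}H(x)$ there, which bounds the second term of the lemma.

The last coordinate of $W(s)$ is the derivative of $s\mapsto\sum_jf_j(Z_j+s\nu_j)$. Since $1-\vartheta\le\eta^2$, this bounds the first term. The bound on the third term follows from $f_j\le Cw$ and (5). ∎

### B.6 Proof for Appendix A.4

**Proof of Lemma 4.** We can write $\phi(x)=\int f(x+S+u)\rho(u)\,du$, where $\rho$ is a polynomial times a Gaussian density and
$$\hat\rho(z):=\int e^{zu}\rho(u)\,du=e^{sz^2/2-Sz}\prod_i(1+y_iz),\qquad z\in\mathbb C.$$
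In particular, $\int\rho=1$.

Take $z=b+\mathrm it$ with $b=\pm1/\eta$ and $t\in\mathbb R$. Since $|y_ib|\le\eta^3$,
$$\log|1+y_iz|\le\log(1+y_ib)+\frac{y_i^2t^2}{2(1+y_ib)^2}\le y_ib-\frac{y_i^2}2(b^2-t^2)+C\eta^3y_i^2(b^2+t^2).$$
Summing over $i$ gives
$$\log|\hat\rho(z)|\le\frac12\Big(s-\sum_iy_i^2\Big)(b^2-t^2)+C\eta^3(b^2+t^2)\le C-\eta^2t^2/8.$$
Fourier inversion along the two lines $b=\pm1/\eta$ now yields
$$|\rho^{(k)}(u)|\le C\eta^{-k-1}e^{-|u|/\eta},\qquad0\le k\le3.$$
By (6), $f(y+u)\le e^{L^4|u|}w(y)$ and $|f(y+u)-f(y)|\le L^4|u|e^{L^4|u|}w(y)$. Since $L^4\eta\le1/2$, integrating these two bounds against $|\rho^{(k)}|$ and $|\rho|$, respectively, proves both claims. ∎
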